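# A Curvature Criterion for Assumption S in Planar Elastic–Plastic Torsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Csetnek and Moldovan showed that the so-called Assumption S is a reformulation of strong Lagrange duality. They also derived strong duality from a quasirelative interior Slater condition and an additional separation hypothesis. We determine when this hypothesis holds in the model application of the theory: elastic–plastic torsion with constant twist and zero boundary values, on an arbitrary bounded open planar set. The Slater condition is always satisfied. If the constraint takes values in $L^q$ with $2<q<\infty$, the additional hypothesis is automatic. For $q=2$ it is equivalent to a weighted $L\log L$ condition on the concave part of the boundary curvature along the plastic zone. It then fails for every twist on every nonconvex polygon, and on a residual set of star-shaped $C^1$ sections. Violating the constraint by $\varepsilon$ in $L^2$ lowers the optimal value by $O(\varepsilon\sqrt{\log(1/\varepsilon)})$, and nonconvex polygons attain this order.

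**Key Words.** Lagrange duality, quasirelative interior, Assumption S, elastic–plastic torsion, curvature measures.

## 1. Introduction

Pointwise constraints in $L^q$, $q<\infty$, are ordered by a cone without interior points, so the classical Slater condition does not apply to them. The quasirelative interior of Borwein and Lewis (Ref. 1) offers a substitute. Daniele, Giuffrè, Idone and Maugeri (Ref. 2) combined it with a tangency condition, called Assumption S, and applied their duality theorem to elastic–plastic torsion.

Boţ, Csetnek and Moldovan (Ref. 3) proved that, for convex problems, Assumption S is equivalent to strong duality. A multiplier theorem which assumes it therefore does not tell us which torsion problems have multipliers. Their own duality result, Theorem 4.1 in Ref. 3, supplements the quasirelative Slater condition with a separation hypothesis, denoted below by (H). An example in $l^2$ shows that (H) cannot be omitted in general, and abstract characterizations of strong duality were developed further in Refs. 4–5. We ask whether (H) can be omitted at least for torsion and, if not, what it requires of the data.

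For regular simply connected sections and constant twist, Brezis (Ref. 6) obtained a unique bounded multiplier. For more general operators, multipliers exist as measures (Refs. 7–8). For general data on Lipschitz domains they exist in $(L^\infty)^*$; see the survey Ref. 9. For the related problem of transporting a $p$-integrable density to the boundary of a planar domain, $L^p$ estimates are classical when $p<2$. Dweik and Santambrogio (Ref. 10) proved them for all $p$ under a uniform exterior disc condition. In the other direction, plastic zones and strains of order $1/r$ at sharp notches have long been known (Refs. 11–12). We are not aware of an earlier necessary and sufficient condition for the square integrability of the multiplier in terms of curvature.

We give such a condition for constant twist and zero boundary values on every bounded open subset of the plane. The exponent $q=2$ turns out to be critical.

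- For $q>2$, (H) always holds. For $q=2$, it holds exactly when the concave curvature satisfies an $L\log L$ condition weighted by the depth of the plastic zone (Theorem 3.2). Under a uniform interior disc condition and for large twist, the weight can be removed (Corollary 3.1).
- For $q=2$, corners are not the only obstruction. In every class $C^{1,\omega}$ with $\omega(h)/h\to\infty$ as $h\searrow0$, there are sections on which (H) holds only when the constraint is redundant (Example 4.1). On a generic star-shaped $C^1$ section it holds for no twist (Theorem 4.1).
- For $q=2$, the linear sensitivity estimate equivalent to (H) fails by at most a factor $\sqrt{\log(1/\varepsilon)}$. This factor is attained on every nonconvex polygon (Theorem 4.2).

Section 2 fixes the setting and collects some tools. In Section 3 we compute the multiplier and prove the criterion. Section 4 contains the negative results. It ends with an anisotropic problem for which no finite exponent $q$ works.

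## 2. Preliminaries

Throughout, $\Omega\subset\mathbb R^2$ is nonempty, bounded and open, $\tau>0$ is the *twist*, $1<q<\infty$ and $p=q/(q-1)$. We put
$$d=\operatorname{dist}(\cdot,\mathbb R^2\setminus\Omega),\qquad D=\max d,\qquad K=1+\tau D.$$
Let $X$ be the space of Lipschitz functions on $\mathbb R^2$ which vanish outside $\Omega$. Let $Y=L^q(\Omega)$ and $C=L^q_+(\Omega)$, and set
$$f(v)=\int_\Omega\Big(\tfrac12|\nabla v|^2-\tau v\Big)dx,\qquad g(v)=\tfrac12\big(|\nabla v|^2-1\big).$$
The torsion problem and its Lagrange dual are
$$(\mathrm P)\quad\inf\{f(v):v\in X,\ g(v)\in-C\},\qquad\quad(\mathrm{D_L})\quad\sup_{\lambda\in L^p_+}\ \inf_{v\in X}\,[f(v)+\langle\lambda,g(v)\rangle].$$
Problem (P) is convex and has a unique solution $u=u_\tau$. *Strong duality* means that the two values agree and that $(\mathrm{D_L})$ has a solution.

A point of a convex set belongs to its *quasirelative interior*, denoted qri, when the normal cone at that point is a linear subspace. Here $C-C=Y$ and $g(0)=-1/2\in-\operatorname{qri}C$. The only remaining hypothesis of Theorem 4.1 in Ref. 3 is thus
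$$(\mathrm H)\qquad(0,0)\notin\operatorname{qri}\mathcal E,\qquad\text{where }\ \mathcal E=(f(u),0)-(f,g)(X)-\mathbb R_+\times C.$$
*Assumption S* requires that the contingent cone at $(f(u),0)$ to the set
$$\{(f(v),g(v)):v\in X\text{ infeasible}\}+\mathbb R_+\times C$$
be disjoint from $(-\infty,0)\times\{0\}$.

**Definition 2.1.** A *multiplier* is a function $\lambda\in L^1_+(\Omega)$ such that $\lambda g(u)=0$ a.e. and
$$\int_\Omega(1+\lambda)\nabla u\cdot\nabla\varphi\,dx=\tau\int_\Omega\varphi\,dx,\qquad\forall\varphi\in X.$$

**Proposition 2.1.** *Assumption S, hypothesis* (H), *strong duality and the existence of a multiplier in $L^p(\Omega)$ are equivalent.*

**Proof.** Assumption S is equivalent to strong duality by Section 3.2 of Ref. 3, and (H) implies strong duality by Corollary 4.1 there. If strong duality holds with dual solution $\lambda$, then $(1,\lambda)$ is normal to $\mathcal E$ at the origin. Its negative is not, since $(-1,0)\in\mathcal E$. This gives (H).

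Finally, for $\lambda\in L^p_+$, Definition 2.1 says that $\langle\lambda,g(u)\rangle=0$ and that $u$ minimizes the convex function $f+\langle\lambda,g\rangle$. This is strong duality with dual solution $\lambda$. □

To describe the boundary of an arbitrary open set we use its inner normal bundle
$$N=\{\xi=(z,n)\in\partial\Omega\times\mathbb S^1:R(\xi)>0\},\qquad R(\xi)=\max\{t\ge0:d(z+tn)=t\}.$$
The next statement is the planar case of the Steiner formula of Hug, Last and Weil. We recall the short argument.

**Proposition 2.2.** (Ref. 13) *The set $N$ is countably $1$-rectifiable. At $\mathcal H^1$-a.e. $\xi$ it has a unit tangent vector $(an^\perp,bn^\perp)$ such that $J(t):=a+tb>0$ for $0<t<R(\xi)$. For every Borel function $\psi\ge0$,*
$$\int_\Omega\psi\,dx=\int_N\int_0^{R(\xi)}\psi(z+tn)\,J(t)\,dt\,d\mathcal H^1(\xi).\tag{1}$$
*The endpoints $z+R(\xi)n$ form a Lebesgue null set.*

**Proof.** Let $\xi,\xi'$ belong to the compact set $\{R\ge r\}$, where $r>0$. From $|z'-z-rn|\ge r$ and the symmetric inequality we get
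$$2r\,n\cdot(z'-z)\le|z'-z|^2,\qquad r(z-z')\cdot(n-n')\ge-|z-z'|^2.\tag{2}$$
Hence $x=z+rn/2$ and $x'=z'+rn'/2$ satisfy $|x-x'|\ge r|n-n'|/2$, so $\xi\mapsto x$ is bi-Lipschitz on $\{R\ge r\}$. The point $x'$ is at distance at least $r/2$ from both $z$ and $z+rn$, which gives $|n\cdot(x'-x)|\le|x'-x|^2/r$. The image of $\{R\ge r\}$ is therefore covered by finitely many Lipschitz graphs. This proves rectifiability.

Passing to tangent vectors in (2) gives their stated form, with $a(a+rb)\ge0$ for every rational $r\in(0,R(\xi)]$. Choose $a\ge0$, and $b=1$ if $a=0$. Then $J>0$ on $(0,R)$. The map $(\xi,t)\mapsto z+tn$ has Jacobian $J$, is injective for $0<t<R$, and covers $\Omega$ for $0<t\le R$. The area formula gives the last two assertions. □

The number $k=b/a\in(-\infty,+\infty]$ is the *generalized curvature*. It is positive where $\Omega$ is concave. The measure $d\sigma=a\,d\mathcal H^1$ is arc length on $\partial\Omega$, lifted to $N$. If $\partial\Omega$ is a $C^1$ curve with absolutely continuous normal, $k$ is the usual curvature. On the fan of normals at a re-entrant corner, $k=+\infty$.

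We call $P=\{x\in\Omega:u(x)=d(x)\}$ the *plastic zone*, and define its *depth* by
$$\ell(\xi)=\ell_\tau(\xi)=\max\{t\in[0,R(\xi)]:u(z+tn)=t\}.$$
Since $u$ is $1$-Lipschitz, a point $z+tn$ with $0<t\le R$ lies in $P$ exactly when $t\le\ell$. The first part of the following lemma goes back to Brezis and Sibony (Ref. 14). The usual proof needs no boundary regularity.

**Lemma 2.1.** *The function $u$ minimizes $f$ on $\{v\in H^1(\mathbb R^2):|v|\le d\}$ and is positive in $\Omega$. The depth $\ell_\tau$ is nondecreasing in $\tau$, and*
$$R-2/\tau\le\ell_\tau\le R.\tag{3}$$

**Proof.** Let $v$ be the unique minimizer on this larger set. Then $v\ge0$, because $f(|v|)\le f(v)$. For $y\in\mathbb R^2$, the functions
$$v_1=\min\{v,v(\cdot+y)+|y|\},\qquad v_2=\max\{v,v(\cdot-y)-|y|\}$$
are admissible, and a change of variables gives $f(v_1)+f(v_2)=2f(v)$. Thus $v_1=v$ for every $y$. So $v$ is $1$-Lipschitz and $v=u$.

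Let $u'$ and $f'$ correspond to $\Omega'\subseteq\Omega$ and $\tau'\le\tau$. Then
$$f'(\min\{u,u'\})+f(\max\{u,u'\})\le f'(u')+f(u),$$
and uniqueness yields $u'\le u$. On a disc, the solution has radial derivative $-\min\{\tau r/2,1\}$, as the multiplier $(\tau r/2-1)^+$ shows. Comparison with small discs gives $u>0$. Comparison with the disc of center $z+Rn$ and radius $R$ gives (3). □

**Lemma 2.2.** *Suppose that $\Omega$ contains a circular sector with vertex on $\partial\Omega$ and opening greater than $\pi$. If $v$ is continuous, positive and superharmonic in $\Omega$, then $v/d$ is unbounded.*

**Proof.** Shrink the sector so that its closure, apart from the vertex, lies in $\Omega$. Write it as $\{r<r_0,\ |\theta|<\alpha/2\}$ with $\alpha>\pi$. The minimum principle gives $v\ge c\,r^{\pi/\alpha}\cos(\pi\theta/\alpha)$ there for some $c>0$, whereas $d\le r$. □

## 3. Revisiting Assumption S for the Torsion Problem

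We first show that there is exactly one multiplier. By Proposition 2.1, everything then depends on its integrability.

### 3.1. The Multiplier

We regard $b/J$ as a function of $x=z+tn$, defined a.e. in $\Omega$. Note that $b/J\le1/d$.

**Lemma 3.1.** *The distribution $\nu=\tau+\Delta u$ in $\Omega$ is the function $(\tau+b/J)\mathbf 1_P$. It satisfies $0\le\nu d\le K$ and*
$$\int_\Omega\nu\varphi\,dx=\int_\Omega(\tau\varphi-\nabla u\cdot\nabla\varphi)\,dx,\qquad\forall\varphi\in X.\tag{4}$$

**Proof.** By Lemma 2.1, $\nu$ is a nonnegative Radon measure concentrated on $P$. Since $\nabla d=n$ a.e., integration by parts in (1) gives, for $\varphi\in C_c^\infty(\Omega)$,
$$\langle\Delta d,\varphi\rangle=\int_N\Big[\int_0^R\varphi(z+tn)\,b\,dt-\varphi(z+Rn)J(R)\Big]d\mathcal H^1.$$
Both terms define locally finite measures, because
$$|b|R\le J(0)+J(R)=\frac2R\int_0^RJ\,dt$$
and $R$ is bounded away from zero on the rays which meet a compact subset of $\Omega$. Hence $w=d-u\ge0$ satisfies
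$$\Delta w=(\tau+b/J)\,dx-\gamma-\nu,\tag{5}$$
where $\gamma\ge0$ is a singular measure carried by the endpoints of the rays.

For $0\le\eta\in C_c^\infty(\Omega)$ and $\varepsilon>0$, integration by parts gives
$$\int\eta\,(1-w/\varepsilon)^+\,d(\Delta w)\ge-\int_{\{0<w<\varepsilon\}}|\nabla\eta|\,|\nabla w|\,dx.$$
Letting $\varepsilon\searrow0$, we find that the restriction of $\Delta w$ to $P$ is nonnegative. By (5), $\nu$ is a function and $0\le\nu\le\tau+1/d$. In particular, $u\in H^2_{\rm loc}(\Omega)$.

As $d$ is locally semiconcave in $\Omega$, it follows that $\nabla w\in BV_{\rm loc}(\Omega)$. The absolutely continuous part of the derivative of a $BV$ map vanishes a.e. on each of its level sets (Ref. 15, Proposition 3.73 and Theorem 3.83). Since $\nabla w=0$ a.e. on $P$, (5) yields $\nu=\tau+b/J$ a.e. on $P$.

Identity (4) holds for Lipschitz functions with compact support in $\Omega$. For general $\varphi\in X$, apply it to $\operatorname{sign}(\varphi)(|\varphi|-\varepsilon)^+$ and use dominated convergence, noting that $\nu\varphi$ is bounded. □

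Integration along normals is classical for regular sections (Ref. 6) and for sandpile models (Refs. 16–17). The uniqueness assertion below is a version of the uniqueness of transport densities (Ref. 18). We prove both for arbitrary $\Omega$.

**Theorem 3.1.** *There is exactly one multiplier $\mu$. It vanishes outside $P$, and for $0<t<\ell(\xi)$ it is given by*
$$\mu(z+tn)=\tau(\ell-t)+\frac{b(\ell-t)}{a+tb}\Big(1+\frac{\tau(\ell-t)}2\Big).\tag{6}$$

**Proof.** Formula (6) says that
$$\mu(z+tn)J(t)=\int_t^\ell(\tau J(s)+b)\,ds.$$
By Lemma 3.1 the integrand equals $\nu J$ a.e., so $\mu\ge0$. For a bounded Borel function $\psi$, put $\widehat\psi(z+sn)=\int_0^s\psi(z+tn)\,dt$. Formula (1) and Fubini's theorem give
$$\int_\Omega\mu\psi\,dx=\int_\Omega\nu\widehat\psi\,dx.\tag{7}$$
The choice $\psi=1$ shows that $\mu\in L^1$. On $P$ we have $\nabla u=n$ a.e. Hence $\mu g(u)=0$, and $\psi=\nabla u\cdot\nabla\varphi$ satisfies $\widehat\psi=\varphi$ a.e. on $P$ for each $\varphi\in X$. By (4) and (7), $\mu$ is a multiplier.

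Let $\lambda$ be any multiplier. By (4), $\int\lambda\nabla u\cdot\nabla\varphi=\int\nu\varphi$ for all $\varphi\in X$. Taking $\varphi=u$ gives $\int\lambda=\int\nu d$.

Fix $\psi\in C_c^\infty(\Omega)$ with $|\psi|\le1$. For $0<\varepsilon<1/2$, let $d_\varepsilon(x)$ be the infimum of $\int(1+\varepsilon\psi)\,ds$ over rectifiable curves from $x$ to $\mathbb R^2\setminus\Omega$. Then $d_\varepsilon\in X$, $|\nabla d_\varepsilon|\le1+\varepsilon\psi$ a.e., and $|d_\varepsilon-d|\le\varepsilon d$. Taking $\varphi=d_\varepsilon$, we obtain
$$\int_\Omega\lambda\psi\,dx\ge\int_\Omega\nu\,\frac{d_\varepsilon-d}{\varepsilon}\,dx.$$
Almost every $x\in\Omega$ has a unique nearest boundary point $z$. For such $x$, curves which are optimal up to $\varepsilon^2$ have length between $d(x)$ and $d(x)+O(\varepsilon)$. When parametrized with constant speed, they therefore converge uniformly to the segment from $x$ to $z$. It follows that
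$$\liminf_{\varepsilon\searrow0}\frac{d_\varepsilon(x)-d(x)}\varepsilon\ge\widehat\psi(x).$$
Since $\nu d$ is bounded, Fatou's lemma and (7) give $\int\lambda\psi\ge\int\mu\psi$. Replacing $\psi$ by $-\psi$, we conclude that $\lambda=\mu$. □

### 3.2. The Curvature Criterion

Put $\Phi_2(s)=\log(1+s)$, and $\Phi_p(s)=s^{p-2}$ for $p>2$. In both cases let $\Phi_p(+\infty)=+\infty$. Define
$$\mathcal I_p(\tau)=\int_{\{b>0,\ \ell_\tau>0\}}\ell_\tau^2\,\Phi_p(k\ell_\tau)\,b\,d\mathcal H^1.$$

**Theorem 3.2.** *Let $\Omega\subset\mathbb R^2$ be nonempty, bounded and open, and let $\tau>0$.*

(a) *For all $s>0$,*
$$|\{\mu>s\}|\le\frac{2K^2|\Omega|}{s^2}.\tag{8}$$
*Consequently, Assumption S and* (H) *hold whenever $2<q<\infty$.*

(b) *For $1<q\le2$, Assumption S and* (H) *hold if and only if $\mathcal I_p(\tau)<\infty$. For $q=2$ this means that $k<+\infty$ $\mathcal H^1$-a.e. on $\{\ell_\tau>0\}$ and*
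$$\int_N\ell_\tau^2\,k^+\log(1+k^+\ell_\tau)\,d\sigma<\infty.$$

**Proof.** On rays with $b\le0$, formula (6) gives $\mu\le\tau D$. On rays with $b>0$, put $Q=b(\ell-t)/J(t)$ for $0<t<\ell$. Then
$$Q\le\mu\le K(1+Q)=K\frac{J(\ell)}{J(t)}\le K\frac\ell t.\tag{9}$$

(a) We may assume that $s\ge K$. If $\mu(z+tn)>s$, then $b>0$, $t<K\ell/s$ and $J(t)<KJ(\ell)/s$. The contribution of one ray to $|\{\mu>s\}|$ in (1) is thus at most
$$(K/s)^2\,\ell J(\ell)\le2(K/s)^2\int_0^\ell J\,dt.$$
Integration over $N$ gives (8). Hence $\mu\in L^p$ for every $p<2$, and Proposition 2.1 applies.

(b) Rays with $0<k\ell<1$ can be disregarded. Indeed, on them $Q<1$, so $\mu\le2K$. They also contribute at most $2|\Omega|$ to $\mathcal I_p(\tau)$, because $\Phi_p(k\ell)\le1$ and $b\ell^2\le2\int_0^\ell J\,dt$.

On a ray with $\ell>0$ and $k\ell\ge1$, the substitution $t=\ell s$ gives
$$\int_0^\ell Q^pJ\,dt=b\ell^2\int_0^1(1-s)^p\Big(s+\frac1{k\ell}\Big)^{1-p}ds.$$
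The last integral lies between two positive multiples of $\Phi_p(k\ell)$, with constants depending only on $p$. In particular, it is infinite if $k=+\infty$. By (1) and (9), $\mu\in L^p$ if and only if $\mathcal I_p(\tau)<\infty$. Theorem 3.1 and Proposition 2.1 complete the proof. □

The solution enters the criterion only through $\ell_\tau$, and (3) often allows us to eliminate it.

**Corollary 3.1.** *Let $q=2$ and consider the condition*
$$k<+\infty\quad\mathcal H^1\text{-a.e. on }N,\qquad\int_Nk^+\log(1+k^+)\,d\sigma<\infty.\tag{10}$$

(a) *If Assumption S holds for some twist, it holds for all smaller twists.*

(b) *Condition* (10) *implies Assumption S for every twist.*

(c) *If $R\ge r>0$ a.e. on $\{k>0\}$ and $\tau>2/r$, then Assumption S is equivalent to* (10).

**Proof.** By Lemma 2.1, $\mathcal I_2$ is nondecreasing, which gives (a). For fixed $c>0$, the functions $\log(1+cs)$ and $\log(1+s)$ are comparable on $(0,\infty)$. So (b) follows from $\ell_\tau\le D$, and (c) from $r-2/\tau\le\ell_\tau\le D$ a.e. on $\{k>0\}$. □

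**Remark 3.1.** A uniform exterior disc condition bounds $k$ from above, and then (9) gives a bounded multiplier. Condition (10) allows unbounded curvature. For instance, it holds for every boundary of class $W^{2,s}$ with $s>1$.

## 4. The Extent of the Failure of Strong Duality

Let $\Gamma$ be the projection of $N$ onto $\partial\Omega$, that is, the set of boundary points touched by an interior disc.

**Proposition 4.1.** *Let $1<q\le2$ and $\mathcal H^1(\Gamma)=0$. Then Assumption S holds if and only if $u$ solves the unconstrained equation $-\Delta u=\tau$ in $\Omega$. In particular, it fails for $\tau>2/D$.*

**Proof.** The area formula for the projection $N\to\Gamma$ gives $a=0$ a.e. on $N$. By Theorem 3.2, Assumption S forces $\ell=0$ a.e., hence $|P|=0$ and $\nu=0$. Conversely, if $\nu=0$, then $0$ is a multiplier by (4). If $\tau>2/D$, the rays with $R>2/\tau$ cover the nonempty open set $\{d>2/\tau\}$. They have positive measure by (1), and $\ell>0$ on them by (3). □

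For a positive continuous $2\pi$-periodic function $\rho$, put $\Omega_\rho=\{re^{i\theta}:0\le r<\rho(\theta)\}$. For $M\in\mathbb N$, put
$$Z_M(\rho)=\{\theta\in[0,2\pi]:\rho(\theta+h)+\rho(\theta-h)-2\rho(\theta)\ge-Mh^2,\ \forall h\in\mathbb R\}.$$
Suppose that $\rho\in C^1$ and that an interior disc touches the boundary at $\rho(\theta)e^{i\theta}$. Near that point its circle is a smooth polar graph lying below $\rho$, so $\theta\in Z_M(\rho)$ for some $M$. Thus Proposition 4.1 applies as soon as all the sets $Z_M(\rho)$ are null.

**Example 4.1.** Let $\omega$ be a nondecreasing modulus of continuity with $\omega(h)/h\to\infty$ as $h\searrow0$. Choose strictly increasing powers of two $n_j\ge20^j$ such that $\omega(h)\ge20^jh$ for $0<h\le2/n_j$. Consider the Weierstrass-type series
$$\beta(\theta)=\sum_{j\ge1}10^jn_j^{-2}\cos(n_j\theta).$$
Then $\beta\in C^1$ and, for $h>0$,
$$|\beta'(\theta+h)-\beta'(\theta)|\le\sum_{j\ge1}10^j\min\{h,2/n_j\}\le\omega(h).$$
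For $h=\pi/n_j$, the terms of index greater than $j$ have zero second difference. If $\cos(n_j\theta)\ge1/2$, we therefore get
$$\frac{\beta(\theta+h)+\beta(\theta-h)-2\beta(\theta)}{h^2}\le-\frac2{\pi^2}10^j+\sum_{i<j}10^i\le-0.09\cdot10^j.$$
Let $\rho=\rho_0+\varepsilon\beta$, where $\rho_0$ is positive and smooth and $\varepsilon>0$ is small. For large $j$, the set $Z_M(\rho)$ is disjoint from $\{\cos(n_j\theta)\ge1/2\}$. The indicator functions of the latter sets converge weakly to $1/3$, so $|Z_M(\rho)|=0$.

With $\rho_0=1$ we obtain $C^{1,\omega}$ sections arbitrarily close to the disc on which, for $q\le2$, (H) holds only if the constraint is redundant. Since (H) always holds on $C^{1,1}$ sections, that class cannot be replaced by any such $C^{1,\omega}$.

For most $C^1$ sections, even the redundant case disappears.

**Theorem 4.1.** *In the space of positive $2\pi$-periodic $C^1$ functions, with the $C^1$ topology, there is a residual set of functions $\rho$ with the following property. On $\Omega_\rho$, Assumption S,* (H) *and strong duality fail for every $\tau>0$ and every $q\in(1,2]$.*

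**Proof.** Let $d_\rho$ be the distance function of $\Omega_\rho$, and let $W_\rho\in H_0^1(\Omega_\rho)$ solve $-\Delta W_\rho=1$. We claim that, for every $M\in\mathbb N$, the sets
$$U_M=\{\rho:|Z_M(\rho)|<1/M\},\qquad V_M=\Big\{\rho:\sup_{\Omega_\rho}W_\rho/d_\rho>M\Big\}$$
are open and dense.

If $\rho_i\to\rho$ uniformly, then $\limsup_iZ_M(\rho_i)\subseteq Z_M(\rho)$. By Fatou's lemma, $U_M$ is open. It is dense by Example 4.1.

Suppose that $\rho_i\to\rho$ uniformly, all functions being merely positive and continuous. For every $\delta\in(0,1)$ we eventually have
$$(1-\delta)\Omega_\rho\subseteq\Omega_{\rho_i}\subseteq(1+\delta)\Omega_\rho.$$
By scaling and the maximum principle, $W_{\rho_i}/d_{\rho_i}\to W_\rho/d_\rho$ pointwise in $\Omega_\rho$. Hence $V_M$ is open.

Given a smooth positive $\rho_0$ and $\varepsilon>0$, the section defined by $\rho=\rho_0+\varepsilon|\sin\theta|$ has a re-entrant corner. By Lemma 2.2, $W_\rho/d_\rho$ is unbounded. Mollifying $|\sin\theta|$ at a sufficiently small scale and using the convergence just proved, we obtain an element of $V_M$ at $C^1$ distance at most $2\varepsilon$ from $\rho_0$. So $V_M$ is dense.

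Let $\rho\in\bigcap_M(U_M\cap V_M)$. The sets $Z_M(\rho)$ increase with $M$, so they are all null. If Assumption S held, Proposition 4.1 would give $u=\tau W_\rho$. This is impossible, since $u\le d_\rho$. □

We now measure the size of the failure for $q=2$. Define
$$m(\varepsilon)=f(u)-\inf\{f(v):v\in X,\ \|g(v)^+\|_2\le\varepsilon\}.$$
A multiplier in $L^2$ gives $m(\varepsilon)\le\|\mu\|_2\,\varepsilon$. Conversely, if $m(\varepsilon)=O(\varepsilon)$, the convex value function $y\mapsto\inf\{f(v):g(v)\le y\}$ is calm from below at $0$, and so has a subgradient there. Thus (H) is equivalent to $m(\varepsilon)=O(\varepsilon)$.

**Theorem 4.2.** *Let $q=2$ and $\tau>0$.*

(a) *For every nonempty bounded open $\Omega\subset\mathbb R^2$ there is a constant $c_1$, depending only on $K$ and $|\Omega|$, such that*
$$m(\varepsilon)\le c_1\,\varepsilon\sqrt{\log(1/\varepsilon)},\qquad0<\varepsilon\le1/2.$$

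(b) *If $\Omega$ is the interior of a nonconvex simple polygon, there is $c_2>0$ such that, for all small $\varepsilon>0$,*
$$m(\varepsilon)\ge c_2\,\varepsilon\sqrt{\log(1/\varepsilon)}.$$

*In particular, Assumption S holds on a simple polygon if and only if the polygon is convex.*

**Proof.** In this proof $c$ and $c'$ denote positive constants, not necessarily the same at each occurrence.

(a) Let $\|g(v)^+\|_2\le\varepsilon$ and put $e=(|\nabla v|-1)^+$. Since $g(v)^+=e+e^2/2$, we have $\|e\|_2\le\varepsilon$ and $\|e\|_4\le\sqrt{2\varepsilon}$. The convexity of $f$ and Definition 2.1 give
$$f(u)-f(v)\le\int_\Omega\mu\,\nabla u\cdot\nabla(v-u)\,dx\le\int_\Omega\mu e\,dx.$$
By (8), for $s\ge2$,
$$\|\mu\mathbf 1_{\{\mu\le s\}}\|_2\le c\sqrt{\log s},\qquad\|\mu\mathbf 1_{\{\mu>s\}}\|_{4/3}\le cs^{-1/2}.$$
It remains to apply Hölder's inequality to both parts with $s=1/\varepsilon$.

(b) For a polygon, $b=0$ over the edges, and $(a,b)=(0,1)$ on the fans of normals at re-entrant vertices. Suppose that $\ell=0$ a.e. on all these fans. Then $\nu=\tau\mathbf 1_P$, so $-\Delta u=\tau-\nu\ge0$. As $0<u\le d$, this contradicts Lemma 2.2. Hence some fan contains two distinct normals with positive depth.

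We first show that $P$ contains a sector at the corresponding vertex. Choose polar coordinates there in which the two normals have angles $\pm\alpha$, with $0<\alpha<\pi/2$. For small $r_0$, we have $d=r$ on
$$\Sigma=\{0<r<r_0,\ |\theta|<\alpha\},$$
and $w=d-u$ vanishes on the two sides of $\Sigma$. By Lemma 3.1,
$$\Delta w=(\tau+1/r)\mathbf 1_{\{w>0\}}\quad\text{in }\Sigma.$$
Fix $1<\kappa<\pi/(2\alpha)$. Comparison with a multiple of the harmonic function $r^\kappa\cos(\kappa\theta)$ gives $w\le cr^\kappa$ in $\Sigma$.

Let $x\in\Sigma$ satisfy $|\theta|\le\alpha/2$ and $|x|\le r_0/2$. Put $\delta=\frac12\sin(\alpha/2)$, and let $B\subset\Sigma$ be the disc of center $x$ and radius $\delta|x|$. The function
$$y\mapsto w(y)-\frac{|y-x|^2}{8|x|}$$
is subharmonic in $B\cap\{w>0\}$ and nonpositive where $w=0$. If $w(x)>0$, the maximum principle therefore gives a point of $\partial B$ where $w\ge\delta^2|x|/8$. For small $|x|$ this contradicts $w\le cr^\kappa$. Thus $P$ contains $\{0<r\le r_1,\ |\theta|\le\alpha/2\}$ for some $r_1>0$.

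Take a nonzero $\zeta\in C_c^\infty(-\alpha/2,\alpha/2)$ with $0\le\zeta\le1$. Take a smooth nonincreasing $\chi$ equal to $1$ on $[0,r_1/2]$ and to $0$ on $[r_1,\infty)$. For small $h>0$, put
$$\varphi=\zeta(\theta)\chi(r)\log^+(r/h),\qquad v=u+h\varphi\in X,\qquad\Lambda=\log(1/h).$$
On the support of $\varphi$ we have $h\le r\le r_1$ and, a.e.,
$$g(v)=h\,\partial_r\varphi+\tfrac12h^2|\nabla\varphi|^2,\qquad\partial_r\varphi\le\frac1r,\qquad|\nabla\varphi|\le c\,\frac{1+\log(r/h)}r.$$
Elsewhere $g(v)\le0$. Consequently,
$$\|g(v)^+\|_2\le ch\sqrt\Lambda+ch^2\Big(\int_h^\infty\frac{(1+\log(r/h))^4}{r^3}\,dr\Big)^{1/2}\le c_3h\sqrt\Lambda,$$
with $c_3$ independent of $h$. On the other hand, $\nu\ge1/r$ on the support of $\varphi$. By (4),
$$f(u)-f(v)=h\int_\Omega\nu\varphi\,dx-\tfrac12h^2\|\nabla\varphi\|_2^2\ge c'h\Lambda-ch^2\Lambda^3\ge\tfrac12c'h\Lambda$$
for small $h$. Given a small $\varepsilon$, choose a small $h$ with $c_3h\sqrt\Lambda=\varepsilon$. Then $\Lambda\sim\log(1/\varepsilon)$, and the lower bound follows.

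Finally, a convex polygon has $b=0$ a.e., so $\mathcal I_2(\tau)=0$. □

**Remark 4.1.** By part (a), for $q=2$ the value function is lower semicontinuous at $0$, so the values of (P) and $(\mathrm{D_L})$ always agree. What fails is dual attainment. This differs from Example 3.2 in Ref. 3, where the dual value is $-\infty$.

By Theorem 3.2(a), passing to $q>2$ restores strong duality on every section. Our last example shows that this remedy does not extend to anisotropic materials with Hölder continuous coefficients.

**Example 4.2.** Let $\Omega$ be the unit disc and $\tau=4$, so that $\partial_ru=-\min\{2r,1\}$ and $\mu=(2r-1)^+$. Let $\vartheta$ be the natural probability measure on a Cantor set in $[0,1]$ whose $j$-th generation consists of $2^j$ intervals of length $2^{-j}/(j+1)$. This measure is singular. The $2\pi$-periodic function $F$ with $dF=d\vartheta-d\theta/(2\pi)$ is Hölder continuous with every exponent less than $1$.

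Take a nonzero $\chi\in C_c^\infty(3/4,1)$ with $0\le\chi\le1$. For small $\varepsilon>0$, the matrix field
$$A=I-\varepsilon\chi'(r)F(\theta)\,(e_r\otimes e_\theta+e_\theta\otimes e_r)$$
is uniformly positive definite. Keep the constraint and replace $f$ by
$$f_A(v)=\int_\Omega\Big(\tfrac12A\nabla v\cdot\nabla v-4v\Big)dx.$$
For $\varphi\in X$, integration by parts first in $\theta$ and then in $r$ gives
$$f_A'(u)\varphi=\int_\Omega\mu\,\partial_r\varphi\,dx+\varepsilon\iint\chi'F\,\partial_\theta\varphi\,dr\,d\theta=\int\partial_r\varphi\,d\Theta,$$
where
$$d\Theta=\Big(r\mu-\frac{\varepsilon\chi}{2\pi}\Big)dr\,d\theta+\varepsilon\chi\,dr\,d\vartheta.$$
For small $\varepsilon$, the measure $\Theta$ is nonnegative, and it is carried by the annulus $1/2<r<1$. If $v$ is feasible, then $\partial_r(v-u)\ge0$ a.e. on each radial segment of this annulus. Hence $u$ also solves the new problem.

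An integrable multiplier $\lambda$ for this problem would vanish for $r<1/2$ and satisfy
$$\int_\Omega\lambda\,\partial_r\varphi\,dx=\int\partial_r\varphi\,d\Theta,\qquad\forall\varphi\in X.$$
Every smooth function with compact support in the annulus agrees there with $\partial_r\varphi$ for some $\varphi\in X$. So we would have $\lambda\,dx=d\Theta$, which is impossible because $\Theta$ has a nonzero singular part. The proof of Proposition 2.1 applies unchanged to $f_A$. Thus Assumption S and (H) fail for every $q\in(1,\infty)$, although the quasirelative Slater condition holds.
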